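# A short proof of the convergence of Powell's trust region algorithms for minimization without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell (2012) analysed a family of trust region algorithms for minimizing $F(x)$, $x\in\mathbb R^n$, without derivatives. Their models are linear or quadratic polynomials with uniformly bounded second derivatives that interpolate $F$ at $n+1$ points, one point being replaced on each iteration. He showed that the gradients of $F$ at the trust region centres tend to zero, provided that $F$ is bounded below, $\nabla^2F$ is bounded, and there are infinitely many iterations. We give a short, self-contained proof of this theorem, in which a Lipschitz gradient can replace the bound on $\nabla^2F$. One scalar recurrence bounds both the scaled interpolation matrices and their inverses. A Newton step shows that the radius tends to zero. A telescoping sum then bounds every gradient in terms of the radius and the decrease in $F$ that is still to come.

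**Keywords:** Convergence theory; Derivative free optimization; Interpolation; Trust region methods.

## 1. Introduction

We are concerned with the algorithms of Powell (2012), which seek a minimum of a function $F(x)$, $x\in\mathbb R^n$, from its values alone. They keep a centre $x_k$, which is the best point found so far, a radius $\rho_k>0$, and a model

$$Q_k(x_k+s)=F(x_k)+g_k^Ts+\tfrac12 s^TG_ks,\qquad s\in\mathbb R^n. \tag{1.1}$$

The symmetric matrices $G_k$ are uniformly bounded, and $g_k$ is determined by interpolation to $F$ at $n$ further points. "Trust region" steps aim to reduce $F$, "alpha" steps keep the points away from degeneracy, and "beta" steps remove distant points. Powell's Theorem 1 states that $\nabla F(x_k)\to0$ in every infinite run, if $F$ is bounded below and has bounded second derivatives.

The main difficulty is that the points are repaired one at a time, between trust region steps that may damage them again. The radius can even be reduced while an alpha step is still needed. In the theory of Conn, Scheinberg and Vicente (2009), by contrast, a separate procedure certifies or restores the accuracy of the model. Chaudhry and Scheinberg (2025) and Chaudhry, Scheinberg and Sun (2026) obtain complexity bounds for methods nearer to Powell's, by bounding the lengths of runs of geometry steps. Those methods also check the geometry before reducing the radius, so their results do not contain Powell's theorem. Ferreira, Karas and Sachine (2015) set out an explicit algorithm based on his paper. We know of no proof of his theorem that is simpler than the original, which fills Sections 3 to 7 of his paper.

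Several ingredients below are Powell's. They are the counting argument of Lemma 1, the use of a sum of distances and a determinant to measure the geometry, the estimates of their changes in one step, and the principle that a large gradient forces a successful step. We prove all of them here. The passage from an interpolation matrix to a gradient error is standard (Conn *et al.*, 2009).

The simplification comes from three changes. Firstly, Powell bounds the distances and the determinant by two long arguments, involving thresholds, extremal iteration numbers and an induction over the radii. We observe that, after scaling, the sum of distances and minus the logarithm of the determinant obey the same linear recurrence inequality, even across reductions of the radius. Secondly, his proof that $\rho_k\to0$ divides into cases according to the model errors, the eigenvalues of $G_k$ and the size of $g_k$. We use one limiting argument without cases. Thirdly, he proves convergence of a subsequence of the gradients, and then counts the steps between large and small gradients. We replace both stages by one telescoping sum. If $F$ is bounded below and $\nabla F$ has Lipschitz constant $\Phi$, it gives, throughout every infinite run,

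$$\|\nabla F(x_k)\|\le c_0\,\rho_k+\sqrt{6\Phi\,\{F(x_k)-F_\infty\}}, \tag{1.2}$$

where $F_\infty=\lim F(x_k)$ and $c_0$ is independent of $k$. The idea of bounding a gradient by the remaining decrease in $F$ is known for methods with derivatives; see Shultz, Schnabel and Byrd (1985) and Nocedal and Wright (2006, Theorem 4.6).

The algorithms are described in Section 2, and the interpolation matrices are bounded in Section 3. Section 4 estimates the reduction from a trust region step. The limit $\rho_k\to0$ is established in Section 5, and the theorem is proved in Section 6.

## 2. Description of the algorithms

An algorithm makes a sequence of *attempts* of trust region, alpha or beta type, each of which may or may not take a step. We let $k$ count attempts. An iteration in Powell's sense is a string of attempts that ends with a step. Only a step can move the centre, so our sequence of centres is his with some terms repeated. The parameters are $0<\alpha<1$, $\beta>1$, $\gamma>0$, and positive integers $\tau_\alpha$ and $\tau_\beta$. Norms are Euclidean.

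The $k$-th attempt starts with a radius $\rho_k$, points $y_0=x_k,y_1,\dots,y_n$, a set $\mathcal B\subseteq\{1,\dots,n\}$, and a model (1.1) that interpolates $F$ at these points. The bound $\|G_k\|\le\Omega$ holds for a constant $\Omega$. We define the scaled interpolation matrix

$$X_k=(v_1\ \cdots\ v_n),\qquad v_i=(y_i-x_k)/\rho_k. \tag{2.1}$$

Initially $X_1$ is nonsingular, $y_0$ is the best of the points, and $\mathcal B=\{1,\dots,n\}$. Let $z_i^T$ be the $i$-th row of $X_k^{-1}$. Then $z_i$ is normal to the hyperplane through the points $y_j$, $j\ne i$, and the distance from $y_i$ to this hyperplane is $\rho_k/\|z_i\|$. For a step $d_k$ we write

$$d_k/\rho_k=\sum_{i=1}^n\theta_iv_i,\qquad \theta_i=z_i^Td_k/\rho_k. \tag{2.2}$$

To *take* the step $d_k$ with index $t\in\{1,\dots,n\}$, the algorithm calculates $F(x_k+d_k)$, replaces $y_t$ by $x_k+d_k$, and deletes $t$ from $\mathcal B$ if it is present. If $F(x_k+d_k)<F(x_k)$, it exchanges the new $y_t$ with $y_0$. Then it chooses $G_{k+1}$ and interpolates again. An attempt without a step leaves the points and the model unchanged.

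A **trust region attempt** picks any $d_k$ with $\|d_k\|\le\rho_k$ that reduces the model at least as much as the best multiple of $g_k$ in this ball. Hence the predicted reduction satisfies

$$\delta_k:=Q_k(x_k)-Q_k(x_k+d_k)\ \ge\ r\|g_k\|-\tfrac12\Omega r^2,\qquad 0\le r\le\rho_k. \tag{2.3}$$

Let $\eta_k$ be the largest error $|Q_j(x_j+d_j)-F(x_j+d_j)|$ of the earlier steps taken with the current radius, or zero if there are none. The step is taken if and only if

$$\delta_k>\gamma\eta_k\qquad\text{and}\qquad\|d_k\|\ge\tfrac12\rho_k, \tag{2.4}$$

and its index $t$ maximizes $|\theta_t|$. The attempt *succeeds* if the step is taken and

$$F(x_k)-F(x_k+d_k)\ge0.1\,\delta_k. \tag{2.5}$$

Otherwise it *fails*.

An **alpha attempt** picks $t$ to maximize $\|z_t\|$, and takes a step if and only if $\|z_t\|>1/\alpha$. A **beta attempt** picks $t\in\mathcal B$ to maximize $\|v_t\|$, and takes a step if and only if $\mathcal B$ is nonempty and $\|v_t\|>\beta$. In both cases the step is $d_k=\pm\rho_kz_t/\|z_t\|$, so $|\theta_t|=\|z_t\|$.

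All remaining choices are free, subject to the following rules.

**(R1)** The first two attempts with each radius are an alpha attempt and a trust region attempt, in that order.

**(R2)** After a trust region attempt, at most one alpha attempt and at most one beta attempt are made before the next trust region attempt or change of radius.

**(R3)** If a trust region attempt fails, then a beta attempt precedes the next trust region attempt. If this beta attempt takes no step, it ends by dividing the radius by 10. The radius changes in no other way.

**(R4)** Once $\tau_\alpha$ trust region steps have been taken with the current radius since the latest alpha attempt, an alpha attempt precedes the next trust region attempt. The same holds for $\tau_\beta$ and beta attempts, counting from the start if there has been none.

**(R5)** An attempt is called a *reset* if it is a successful trust region attempt or if it reduces the radius. The set $\mathcal B$ is restored to $\{1,\dots,n\}$ after each reset, and at no other time.

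**(R6)** Suppose that at least five steps have been taken with the current radius. Then a trust region attempt with $\eta_k=0$ must minimize $Q_k(x_k+d)$ exactly over $\|d\|\le\rho_k$, and a step that gives $\eta_{k+1}=0$ must keep $G_{k+1}=G_k$.

We record the effect of a step on the matrix (2.1). Column $t$ is replaced by the vector (2.2). If the centre moves, this column is then subtracted from the others and its sign is reversed. Thus *the new column $t$ has length at most one, no other column grows in length by more than one, and*

$$|\det X_{k+1}|=|\theta_t|\,|\det X_k|. \tag{2.6}$$

Every step has $\theta_t\ne0$, and an attempt without a step gives $X_{k+1}=X_k$ or $X_{k+1}=10X_k$. Therefore every $X_k$ is nonsingular.

From now on we assume that the run is infinite, that $F$ is bounded below, and that $\nabla F$ has Lipschitz constant $\Phi$, as it does when $\|\nabla^2F\|\le\Phi$. The values $F(x_k)$ never increase, so they have a finite limit $F_\infty$.

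## 3. Bounds on the interpolation matrices and their inverses

We are going to find two measures of bad geometry that grow by at most a constant on any attempt. Up to an additive constant, a beta attempt removes the fraction $1/n$ of the first measure, and an alpha attempt does the same for the second. Lemma 1 shows that these attempts recur regularly, and Lemma 2 shows that nothing more is needed. We set

$$L=4n+8,\qquad \tau=\max[\tau_\alpha,\tau_\beta],\qquad N=(\tau+1)L+1.$$

**Lemma 1** Any $L$ consecutive attempts include a reset. Any $N$ consecutive attempts include an alpha attempt and a beta attempt.

**Proof** By (R1) and (R2), any four consecutive attempts include a trust region attempt, so any $L$ include $n+2$ of them. If there were no reset, all of these would fail, and by (R3) a beta step would be taken in each of the $n+1$ gaps between them. Each beta step deletes an element of $\mathcal B$, and $\mathcal B$ would not be restored, which is impossible.

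Hence the first $N-1$ of any $N$ consecutive attempts include $\tau+1$ resets. If one of these $N-1$ attempts reduces the radius, then it is a beta attempt and an alpha attempt follows it. Otherwise $\tau+1$ trust region steps are taken with one radius, and (R4) supplies attempts of both types. QED

**Lemma 2** Let $C\ge0$, and let the real numbers $u_k$ satisfy $u_{k+1}\le u_k+C$ for all $k$. If any $N$ consecutive values of $k$ include one with

$$u_{k+1}\le(1-1/n)\,u_k+C, \tag{3.1}$$

then the sequence is bounded above.

**Proof** We combine $N$ consecutive inequalities, using (3.1) exactly once, to obtain

$$u_{k+N}\le(1-1/n)\,u_k+NC\le\max[u_k,\,nNC].$$

Thus no term exceeds $\max[u_1,\dots,u_N,nNC]$. QED

**Lemma 3** The matrices $X_k$ and $X_k^{-1}$ are uniformly bounded.

**Proof** We apply Lemma 2 to each of the sequences

$$S_k=\sum_{i=1}^n\|v_i\|\qquad\text{and}\qquad V_k=-\log|\det X_k|.$$

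By the remark that includes (2.6), a step with index $t$ gives

$$S_{k+1}\le S_k-\|v_t\|+n. \tag{3.2}$$

Only beta attempts can change the radius, so all other attempts have $S_{k+1}\le S_k+n$. Moreover, if $i\notin\mathcal B$, then $y_i$ has been replaced and no reset has occurred since. By Lemma 1 this happened within the last $L$ attempts, so the same remark gives $\|v_i\|\le L$.

Let $R=\max[\beta,L]$, and consider a beta attempt. If some column is longer than $R$, then every longest column has its index in $\mathcal B$. A step is therefore taken with $\|v_t\|\ge S_k/n$, and (3.2) gives $S_{k+1}\le(1-1/n)S_k+n$. Otherwise $S_k\le nR$, so $S_{k+1}\le10nR$, whether or not the radius is reduced. Lemmas 1 and 2, with $C=10nR$, now show that $S=\sup_kS_k$ is finite.

Every step has $|\theta_t|\ge1/(2S)$. Indeed, for a trust region step (2.2) and (2.4) give $\frac12\le|\theta_t|S$, and for the other steps we have $1=z_t^Tv_t\le|\theta_t|S$. Hence, by (2.6), a step increases $V_k$ by at most $\log(2S)$. An attempt without a step does not increase it.

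On an alpha attempt, $z_t^T$ is a longest row of $X_k^{-1}$. Hadamard's inequality, which bounds the modulus of a determinant by the product of the lengths of the rows, gives $V_k/n\le\log\|z_t\|$. If the step is taken, then $V_{k+1}=V_k-\log\|z_t\|$. If it is not, then $V_{k+1}=V_k$ and $\|z_t\|\le1/\alpha$. In both cases

$$V_{k+1}\le(1-1/n)\,V_k+\log(1/\alpha).$$

Lemmas 1 and 2, with $C=\log\max[2S,1/\alpha]$, show that $V_k$ is bounded above. The matrices $X_k$ thus have bounded elements and determinants bounded away from zero, so Cramer's rule bounds their inverses. QED

## 4. Reductions from trust region steps

Lemma 3 makes the errors of the model $O(\rho_k^2)$ in the trust region. It follows in the usual way that a trust region attempt succeeds when the gradient is large compared with the radius. We express the resulting reduction in a form that will telescope in Section 6.

**Lemma 4** There is a constant $c>0$ such that the numbers

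$$b_k=\max\big[\,\|\nabla F(x_k)\|-c\rho_k,\ 0\,\big]$$

have the following property. Every trust region attempt with $b_k>0$ succeeds and gives

$$F(x_k)-F(x_{k+1})\ge\rho_kb_k. \tag{4.1}$$

**Proof** Let $h_k=g_k-\nabla F(x_k)$. The bound on $G_k$ and the Lipschitz condition give

$$|Q_k(x_k+s)-F(x_k+s)-h_k^Ts|\le\tfrac12(\Phi+\Omega)\|s\|^2,\qquad s\in\mathbb R^n. \tag{4.2}$$

The model is exact at $s=\rho_kv_i$, so $|v_i^Th_k|\le\frac12(\Phi+\Omega)S^2\rho_k$ for each $i$. These numbers $v_i^Th_k$ are the components of $X_k^Th_k$, so Lemma 3 gives $\|h_k\|=O(\rho_k)$. We pick a constant $K>0$ such that, for all $k$,

$$\rho_k\|h_k\|+\tfrac12(\Phi+\Omega)\rho_k^2\le K\rho_k^2. \tag{4.3}$$

Then (4.2) shows that $|Q_k-F|\le K\rho_k^2$ throughout the trust region. As this holds for every $k$, we also have $\eta_k\le K\rho_k^2$.

Set $c=(4+\gamma)K$, and consider a trust region attempt with $a=\|\nabla F(x_k)\|>c\rho_k$. Expressions (2.3) and (1.1), with (4.3), give

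$$a\rho_k-K\rho_k^2\ \le\ \delta_k\ \le\ a\|d_k\|+K\rho_k^2.$$

Hence $\|d_k\|\ge\rho_k-2K\rho_k^2/a>\frac12\rho_k$ and $\delta_k>(3+\gamma)K\rho_k^2>\gamma\eta_k$, so the step is taken. The reduction in $F$ is at least $\delta_k-K\rho_k^2$. This number is at least $\frac23\delta_k$, which gives success. It is also at least $\rho_k(a-2K\rho_k)\ge\rho_kb_k$. QED

## 5. Convergence of the trust region radius

If the radius stopped decreasing, the test (2.4) would force the model errors at that radius to be zero. Rule (R6) would then freeze the model, and exact minimization of a fixed quadratic cannot go on producing positive reductions that tend to zero.

**Lemma 5** The radius is reduced infinitely often. Hence $\rho_k\to0$, and infinitely many trust region attempts fail.

**Proof** Suppose that $\rho_k=\rho$ for all large $k$. By Lemma 1, the set $\mathcal K$ of indices of successful attempts is infinite. By (2.4), (2.5) and the convergence of $F(x_k)$, both $\delta_k$ and $\eta_k$ tend to zero along $\mathcal K$. Since $r>0$ can be arbitrarily small in (2.3), the vectors $g_k$ also tend to zero along $\mathcal K$.

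Now $\eta_k$ does not decrease while the radius is fixed, so $\eta_k=0$ for all large $k$. Rule (R6) and the uniqueness of interpolation show that eventually every $Q_k$ is the same function $Q$, with second derivative matrix $G$, and every trust region step is exact.

The range of the affine map $\nabla Q$ is a translate of the range of $G$. It is closed and contains $g_k=\nabla Q(x_k)$ for large $k$, so it contains zero and equals the range of $G$. Therefore the Newton steps $p_k=-G^+g_k$, where $G^+$ is the pseudoinverse, satisfy $\nabla Q(x_k+p_k)=0$, and they tend to zero along $\mathcal K$. The stationary points of $Q$ form an affine set, on which $Q$ has a constant value $Q_*$. Thus

$$F(x_k)=Q(x_k)=Q_*+\tfrac12p_k^TGp_k,$$

and the limit along $\mathcal K$ gives $F_\infty=Q_*$.

For large $k\in\mathcal K$ we have $\|p_k\|\le\rho$, so the exact step achieves

$$F(x_{k+1})=Q(x_k+d_k)\le Q(x_k+p_k)=F_\infty.$$

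The next success takes $F$ strictly below $F_\infty$, which is a contradiction. The remaining assertions follow from (R3). QED

## 6. Strong convergence

The number $b_k$ is zero whenever a trust region attempt fails, and there is always a later failure. It remains to observe that $b_k^2$ cannot fall from one trust region attempt to the next without a proportional fall in $F$.

**Theorem 1** Let $F$ be bounded below, and let $\nabla F$ have Lipschitz constant $\Phi$, which holds in particular if $\|\nabla^2F\|\le\Phi$. In every infinite run of an algorithm of Section 2, the bound

$$\|\nabla F(x_k)\|\le(c+3\Phi)\,\rho_k+\sqrt{6\Phi\,\{F(x_k)-F_\infty\}} \tag{6.1}$$

holds for all $k$, where $c$ is the constant of Lemma 4, and $\nabla F(x_k)\to0$ as $k\to\infty$.

**Proof** Let $j<\ell$ be the indices of consecutive trust region attempts. We claim that

$$b_j^2-b_\ell^2\le6\Phi\,\{F(x_j)-F(x_\ell)\}. \tag{6.2}$$

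This is clear if $b_j=0$. Otherwise attempt $j$ succeeds by Lemma 4, so (R2) and (R3) give $\rho_\ell=\rho_j$ and $\ell\le j+3$. Then $b_j-b_\ell\le\Phi\|x_j-x_\ell\|\le3\Phi\rho_j$, and (4.1) gives

$$b_j^2-b_\ell^2\le2b_j(b_j-b_\ell)\le6\Phi\rho_jb_j\le6\Phi\,\{F(x_j)-F(x_\ell)\}.$$

We sum (6.2) from any trust region attempt $j$ to a later one $m$ that fails, which exists by Lemma 5. Lemma 4 gives $b_m=0$, so

$$b_j^2\le6\Phi\,\{F(x_j)-F_\infty\}. \tag{6.3}$$

For any $k$, rules (R1) and (R2) provide a trust region attempt $j$ with $k\le j\le k+3$. The radius never increases, so

$$\|\nabla F(x_k)\|\le\|\nabla F(x_j)\|+3\Phi\rho_k\le b_j+(c+3\Phi)\,\rho_k.$$

Inequality (6.1) follows from (6.3) and $F(x_j)\le F(x_k)$. Its right hand side tends to zero, because $\rho_k\to0$ and $F(x_k)\to F_\infty$. QED
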